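\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[labelfont=bf]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{exmp}{Example}

\title{The Time-Space Trade-off for Deterministic Decision Trees under the Condition of Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic decision tree with the minimum number of nodes can be very deep. We determine how many nodes it costs, in the worst case, to reduce its depth, over every infinite binary information system that satisfies the condition of reduction. The answer depends on one integer $k\geq 1$, the grid dimension of the system. If a problem is solved by a tree with $s$ nodes and $t\geq c\log s$, then it is solved by a tree on the same attributes with depth at most $t$ and
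\[
O\left(s\left(1+\frac{\log s}{\log (2t/\log s)}\right)^{k-1}\right)
\]
nodes. Some problems require this many nodes even if all attributes of the system may be used. Here $c$ and the hidden constants depend on the system. Consequently, depth and number of nodes can be minimized together up to constant factors, for all problems over such a system, if and only if $k=1$. We also show that over these systems depth $\log_2s+O(\log\log s)$ is always attainable. For threshold tests on $\mathbb{R}^d$ with fixed $d$ we have $k=d$, the worst case minimum depth is $\log_2s+(d-1)\log_2\log_2s+O(1)$, and the trade-off holds down to this depth.
\end{abstract}

\section{Introduction}\label{S1}

The depth of a decision tree measures its running time, and the number of its nodes measures the memory needed to store it. One would like to keep both small. This paper asks to what extent that is possible for deterministic trees.

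We work with infinite binary information systems. Such a system is an infinite set of objects together with an infinite set of two-valued attributes. A problem is a function of finitely many attributes. Under the local approach a tree may query only the attributes that describe the problem, and under the global approach it may query any attribute of the system \cite{Moshkov05,Moshkov23}.

Durdymyradov and Moshkov \cite{DM} studied time-space trade-offs under the local approach and found three classes of systems, $W_1^l$, $W_2^l$ and $W_3^l$. The class $W_1^l$ consists of the systems that satisfy the condition of reduction, which corresponds to finite star number in learning theory \cite{HY}. It contains the threshold tests on finitely many numerical attributes, and it is the only class in which every problem has a tree of logarithmic depth. They proved that every system is $ld$-reachable: each problem on $n$ attributes has one deterministic tree that respects both the worst case bound on depth and the worst case bound on size for $n$ attributes.

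Their benchmark is the hardest problem on $n$ attributes. A particular problem may have a far smaller tree, and $ld$-reachability does not say whether this saving survives a restriction on depth. We take as the benchmark the minimum number $s$ of nodes for the problem itself. Then a trade-off appears, and we find its order for every system in $W_1^l$ and every depth bound above a constant multiple of $\log s$. The class splits into subclasses indexed by an integer $k\geq1$. In the $k$th subclass, logarithmic depth costs a factor $\Theta(\log^{k-1}s)$ in the worst case. For $k\geq2$, keeping $O(s)$ nodes may force depth $s^{\Omega(1)}$.

The closest earlier lower bound known to us is due to Arya \cite{Arya}. For axis-parallel binary space partitions of $n$ axis-parallel segments in the plane, he showed that height $O(\log n)$ may force size $\Omega(n\log n)$, and that linear size may force polynomial height. Preparata's method of planar point location \cite{Prep} has logarithmic depth and size $O(n\log n)$. These are planar counterparts of our case $k=2$. Size-depth trade-offs for formulas were studied in \cite{BB,BCE,CW}.

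For an arbitrary system in $W_1^l$, known results give a shallow tree by finding the values of all attributes used in a smallest tree. This takes depth $O(\log s)$ \cite{Moshkov05}. Zhou, Rong and Lin \cite{ZRL} recently showed that such complete identification is possible within an additive constant of the information bound. By Proposition \ref{P1} below, it may require $\Theta(s^k)$ nodes and depth $k\log_2s+O(1)$. We replace the first quantity with $O(s\log^{k-1}s)$ and, by a separate construction, the second with $\log_2s+O(\log\log s)$.

The main step of the upper bounds is a normal form. At the cost of a constant factor in size, every tree can be rewritten so that each path consults only a bounded number of linearly ordered families of attributes. The proof follows the plan of a partition theorem of Atminas \cite{Atminas}, namely a layering and an induction on excluded matchings and co-matchings. The theorem itself is not enough here, because a decision tree does not know which part contains the object. We also use the block argument of Marcus and Tardos \cite{MT} and of Klazar and Marcus \cite{KM}, and a Ramsey theorem of Fishburn and Graham \cite{FG}.

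Section \ref{S2} states the results, Sections \ref{S3}--\ref{S5} prove them, and Section \ref{S6} concludes.

\section{Main Results}\label{S2}

We use the notation of \cite{DM}. Logarithms are to base $2$. Constants hidden in $O$, $\Omega$ and $\Theta$ depend only on the information system, unless stated otherwise.

An \emph{infinite binary information system} is a pair $U=(A,F)$, where $A$ is an infinite set of \emph{objects} and $F$ is an infinite set of \emph{attributes} $f:A\to\{0,1\}$. A \emph{problem} $z=(\nu,f_1,\ldots,f_n)$, where $f_i\in F$ and $\nu:\{0,1\}^n\to\mathbb{N}$, asks for the value $z(a)=\nu(f_1(a),\ldots,f_n(a))$.

A \emph{deterministic decision tree over $U$} has an unlabeled root with one child, which we call the \emph{top node}. Every other node is either a \emph{working node}, labeled with an attribute, or a \emph{leaf}, labeled with a decision. The edges leaving a working node carry different values from $\{0,1\}$. The tree \emph{solves} $z$ if every object $a$ reaches a leaf labeled $z(a)$. It is a tree \emph{over $z$} if it uses only $f_1,\ldots,f_n$. We write $L(\Gamma)$ for the number of nodes of a tree $\Gamma$ and $A(v)$ for the set of objects reaching its node $v$. The \emph{depth} is the largest number of working nodes on a path.

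To \emph{prune} a tree is to delete the nodes that no object reaches and to bypass the working nodes left with one child. A pruned tree has twice as many nodes as leaves, and repeats no attribute on a path. A tree $\Gamma'$ \emph{refines} $\Gamma$ if objects reaching the same leaf of $\Gamma'$ reach the same leaf of $\Gamma$. In that case $\Gamma'$ can be labeled so as to solve the problem solved by $\Gamma$.

In a \emph{nondeterministic} tree, the root may have several children and the edges leaving a working node may carry equal values. Such a tree solves $z$ if each object $a$ satisfies the equations of at least one root-to-leaf path, and all these paths end with $z(a)$.

Let $h_U^{ld}(z)$ and $L_U^{ld}(z)$ be the minimum depth and the minimum number of nodes of a deterministic tree over $z$ solving $z$. Let $L_U^{la}(z)$ be the minimum number of nodes of a nondeterministic one. The maxima of the last two quantities over problems with at most $n$ attributes are $L_U^{ld}(n)$ and $L_U^{la}(n)$. Finally, $N_U(n)$ is the largest number of different tuples of values that $n$ attributes take on $A$.

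\begin{definition}
The system $U$ satisfies the \emph{condition of reduction} (with parameter $m$) if every system of equations $\{f_1(x)=\delta_1,\ldots,f_r(x)=\delta_r\}$, $f_i\in F$, that is solvable in $A$ has a subsystem of at most $m$ equations with the same solutions.
\end{definition}

\begin{definition}
A \emph{$k$-grid of side $n$} in $U$ consists of attributes $f_{i,j}$, where $1\leq i\leq k$ and $1\leq j<n$, and objects $a_x$, where $x\in\{0,\ldots,n-1\}^k$, such that $f_{i,j}(a_x)=1$ if and only if $x_i\geq j$. The \emph{grid dimension} $k(U)$ is the supremum of the numbers $k\geq0$ for which $U$ has $k$-grids of all sides.
\end{definition}

Patterns of this kind also underlie the op-dimension of Guingona and Hill \cite{GH} in model theory.

\begin{proposition}\label{P1}
If $U$ satisfies the condition of reduction, then $k=k(U)$ is a positive integer, and each of the functions $N_U(n)$, $L_U^{ld}(n)$, $L_U^{la}(n)$ is $\Theta(n^k)$.
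\end{proposition}

\begin{exmp}
Let $V_d$ have the universe $\mathbb{R}^d$ and the attributes ``$x_i\geq c$'' for $1\leq i\leq d$ and $c\in\mathbb{R}$. It satisfies the condition of reduction with parameter $2d$. It has $d$-grids of all sides and $N_{V_d}(n)\leq(n+1)^d$, so $k(V_d)=d$.
\end{exmp}

\begin{exmp}
Take finitely many linear forms spanning a space of dimension $r\geq1$, with all threshold tests on these forms as attributes. The condition of reduction holds, and $n$ attributes take $O(n^r)$ tuples of values. Any $r$ independent forms give $r$-grids. So the grid dimension is $r$, whatever the number of forms.
\end{exmp}

We now define the functions that describe the trade-off. Throughout, $s$ and $t$ are integers and $s\geq4$. Let $L_U^{ld}(z,t)$ be the minimum number of nodes of a deterministic tree over $z$ that solves $z$ and has depth at most $t$, or $\infty$ if there is none. Put
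\[
T_U(s,t)=\max_{z:\,L_U^{ld}(z)\leq s}L_U^{ld}(z,t),\qquad
H_U(s)=\max_{z:\,L_U^{ld}(z)\leq s}h_U^{ld}(z).
\]
Thus $T_U(s,t)$ is finite exactly when $t\geq H_U(s)$. For $t\geq\log s$, put
\[
\lambda(s,t)=1+\frac{\log s}{\log(2t/\log s)}.
\]

\begin{theorem}\label{T1}
Let $U$ satisfy the condition of reduction and let $k=k(U)$. There are positive constants $c_1,c_2,c_3$ with the following properties.

{\rm(a)} If $t\geq c_1\log s$ and $L_U^{ld}(z)\leq s$, then $L_U^{ld}(z,t)\leq c_2\,s\,\lambda(s,t)^{k-1}$.

{\rm(b)} For each $s$ there is a problem $z_s$ with $L_U^{ld}(z_s)\leq s$ such that, for every $t\geq\log s$, each deterministic tree of depth at most $t$ solving $z_s$ has at least $c_3\,s\,\lambda(s,t)^{k-1}$ nodes. This holds even for trees that use arbitrary attributes of $U$.

In particular, $T_U(s,t)=\Theta(s\,\lambda(s,t)^{k-1})$ for $t\geq c_1\log s$.
\end{theorem}

The next theorem concerns the smallest depth that can be guaranteed. Part (c) shows that the condition of reduction cannot be dropped.

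\begin{theorem}\label{T2}
{\rm(a)} If $U$ satisfies the condition of reduction and $k=k(U)$, then
\[
\log s+(k-1)\log\log s-O(1)\leq H_U(s)\leq\log s+O(\log\log s).
\]

{\rm(b)} For each fixed $d$, we have $H_{V_d}(s)=\log s+(d-1)\log\log s+O(1)$, and $T_{V_d}(s,t)=\Theta(s\,\lambda(s,t)^{d-1})$ for all $t\geq\max\{H_{V_d}(s),\log s\}$.

{\rm(c)} If $U$ does not satisfy the condition of reduction, then $H_U(s)=\lfloor s/2\rfloor-1$.
\end{theorem}

The systems in $W_1^l$ are $ld$-reachable, but they fail the analogous property for nondeterministic trees \cite{DM}. For individual problems, and up to constant factors, the situation is reversed whenever $k(U)\geq2$.

\begin{theorem}\label{T3}
Let $U$ satisfy the condition of reduction with parameter $m$.

{\rm(a)} We have $k(U)=1$ if and only if there is a constant $C$ such that every problem $z$ is solved by a deterministic tree over $z$ with depth at most $Ch_U^{ld}(z)$ and at most $CL_U^{ld}(z)$ nodes.

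{\rm(b)} Every problem $z$ is solved by a nondeterministic tree over $z$ with depth at most $m$ and at most $(m+1)L_U^{la}(z)$ nodes.
\end{theorem}

Part (b) is a direct adaptation of a construction from \cite{DM} and is included for comparison. Table \ref{tab1} collects the results on deterministic trees.

\begin{table}[h]
\centering
\caption{Worst case over problems that have a tree with at most $s$ nodes; $C$ is a sufficiently large constant}
\label{tab1}
\begin{tabular}{|l|ll|}\hline
Class & $H_U(s)$ & $T_U(s,\lceil C\log s\rceil)$\\\hline
$W_1^l$, $k=1$ & $\log s+O(\log\log s)$ & $\Theta(s)$\\
$W_1^l$, $k\geq2$ & $\log s+\Theta(\log\log s)$ & $\Theta(s\log^{k-1}s)$\\
$W_2^l$, $W_3^l$ & $\lfloor s/2\rfloor-1$ & $\infty$ for large $s$\\\hline
\end{tabular}
\end{table}

\section{Proof of Proposition \ref{P1}}\label{S3}

We begin with three auxiliary statements.

Let $D\subseteq A$ be nonempty and $G\subseteq F$ be finite. For $\delta\in\{0,1\}$, a \emph{$\delta$-diagonal of length $r$} in $(D,G)$ consists of $a_1,\ldots,a_r\in D$ and $g_1,\ldots,g_r\in G$ such that $g_i(a_j)=\delta$ if and only if $i=j$. Let $\mu_\delta(D,G)$ be the largest length of a $\delta$-diagonal, and put $\mu(D,G)=\mu_0(D,G)+\mu_1(D,G)$. Attributes $f,g$ are \emph{comparable on $D$} if $f\leq g$ throughout $D$ or $g\leq f$ throughout $D$.

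\begin{lemma}\label{Ldiag}
If $U$ satisfies the condition of reduction with parameter $m$, then $\mu_\delta(D,G)\leq m+1$ for all $D$, $G$ and $\delta$.
\end{lemma}

\begin{proof}
Suppose there is a $\delta$-diagonal of length $m+2$. The equations $g_i(x)=1-\delta$, $i\leq m+1$, have the solution $a_{m+2}$. Omitting the $i$th equation admits the new solution $a_i$. This contradicts the condition of reduction.
\end{proof}

In the bipartite graph joining $a$ to $g$ when $g(a)=1$, diagonals are induced matchings and co-matchings. In our terms, the theorem of Atminas reads as follows.

\begin{lemma}[Theorem 2.1 from \cite{Atminas}]\label{LAt}
For each $r$ there is $u$ with the following property. If $D$ and $G$ are finite and $\mu_0(D,G),\mu_1(D,G)\leq r$, then each of $D$ and $G$ can be split into at most $u$ parts so that the attributes in any part of $G$ are pairwise comparable on any part of $D$.
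\end{lemma}

A set $X\subseteq\mathbb{Z}^d$ \emph{contains a $(k,n)$-pattern} if we can choose $k$ coordinates, and $n$ disjoint intervals for each of them, so that the projection of $X$ to these coordinates meets all $n^k$ products of the intervals. The case $d=k+1$ of the next lemma is due to Marcus and Tardos \cite{MT} for $k=1$ and to Klazar and Marcus \cite{KM} in general. We use their method.

\begin{lemma}\label{LMT}
For all $d\geq1$, $n\geq2$ and $k\geq0$ there is a positive integer $C_k$ such that, for every $M$, a set $X\subseteq\{0,\ldots,M-1\}^d$ without a $(k+1,n)$-pattern has at most $C_kM^k$ points.
\end{lemma}

\begin{proof}
We use induction on $k$. If $k=0$, each coordinate takes fewer than $n$ values, and $C_0=n^d$ works.

Let $k\geq1$ and $b=2C_{k-1}$. Let $\varphi(M)$ be the largest size of a set in question. It suffices to consider powers $M$ of $b$. Split the cube into blocks of side $b$. The index vectors of the blocks meeting $X$ form a set without a $(k+1,n)$-pattern, so there are at most $\varphi(M/b)$ such blocks.

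Call a block \emph{rich} if its part of $X$ contains a $(k,n)$-pattern. Any other block has at most $C_{k-1}b^{k-1}=b^k/2$ points. For each rich block, record the coordinates and intervals of one pattern, with the intervals taken inside the sides of the block. There are at most $2^db^{2kn}(M/b)^k$ records.

Suppose that $n^d$ blocks share a record. Their index vectors agree in the $k$ recorded coordinates, so they take at least $n$ values in some other coordinate. The sides of the blocks in that coordinate extend the record to a $(k+1,n)$-pattern of $X$, which is impossible. Hence
\[
\varphi(M)\leq\frac{b^k}{2}\varphi(M/b)+C'M^k,
\]
where $C'$ does not depend on $M$. Since $\varphi(1)=1$, induction gives $\varphi(M)\leq(2C'+1)M^k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
A $k$-grid of side $2$ contains a $1$-diagonal of length $k$, so $k=k(U)$ is finite by Lemma \ref{Ldiag}. Fix $n_0\geq2$ such that $U$ has no $(k+1)$-grid of side $n_0$.

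Let $G$ be a set of at most $n$ attributes, and let $D$ contain one object for each tuple of their values. Apply Lemma \ref{LAt} with $r=m+1$. Let $G_1,\ldots,G_u$ be the parts of $G$, some possibly empty, and let $D'$ be a part of $D$. Map $a\in D'$ to the vector with coordinates $x_i(a)=\sum_{g\in G_i}g(a)$. On $D'$, the attributes of $G_i$ are exactly the tests $x_i\geq j$ for $1\leq j\leq|G_i|$. So the map is injective, and a $(k+1,n_0)$-pattern in its image would give a $(k+1)$-grid of side $n_0$ in $U$. Lemma \ref{LMT} yields $|D'|=O(n^k)$. Hence $N_U(n)=O(n^k)$.

By \cite[Propositions 5 and 6]{DM}, $L_U^{ld}(n)=L_U^{la}(n)=2N_U(n)$ and $N_U(n)\geq n+1$. In particular, $k\geq1$. A $k$-grid of side $\lfloor n/k\rfloor+1$ has at most $n$ attributes, so $N_U(n)\geq(n/k)^k$.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S4}

In this section $U$ satisfies the condition of reduction with parameter $m$. Lemmas \ref{Lsplit}--\ref{Lnormal} establish the normal form. Lemmas \ref{Ltransfer}--\ref{Lupper} give the upper bound, and Lemmas \ref{Llex} and \ref{Lmax} give the lower bound.

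\begin{lemma}\label{Lsplit}
Let $g,g'\in G$ be incomparable on $D$, and let $g=1$ and $g'=0$ on a nonempty set $D'\subseteq D$. Then $G$ splits into sets $G^0,G^1$ with $\mu(D',G^\delta)<\mu(D,G)$ for $\delta=0,1$.
\end{lemma}

\begin{proof}
Choose $y\in D$ with $g(y)=0$ and $g'(y)=1$, and put $G^\delta=\{f\in G:f(y)=\delta\}$. Adding $y$ and $g'$ extends any $1$-diagonal in $(D',G^0)$ to a longer one in $(D,G)$. Adding $y$ and $g$ does the same for any $0$-diagonal in $(D',G^1)$. Neither $\mu_0$ nor $\mu_1$ increases when we pass to subsets.
\end{proof}

\begin{lemma}\label{Llayers}
Every finite partially ordered set can be split into nonempty layers $G_1,\ldots,G_r$ so that

{\rm(a)} $f<f'$ whenever $f\in G_i$, $f'\in G_j$ and $j\geq i+2$;

{\rm(b)} if $f<f'$ lie in one layer, then some element is incomparable with both.
\end{lemma}

\begin{proof}
Construct the layers in order. If some unused elements are incomparable with an element of the previous layer, take all of them as the next layer. Otherwise, and also at the start, take a single minimal unused element and call this layer \emph{initial}.

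(a) Use induction on $i$. The elements $f$ and $f'$ are comparable, since otherwise $f'$ would be in $G_{i+1}$. If $G_i$ is initial, then $f<f'$ by minimality. If not, $f$ is incomparable with some $g\in G_{i-1}$, and $g<f'$ by induction. This rules out $f'<f$.

(b) The layer $G_j$ containing $f$ and $f'$ is not initial, so some $g\in G_{j-1}$ is incomparable with $f'$. Then $g<f$ is impossible. Suppose $f<g$. Then $G_{j-1}$ is not initial, so $g$ is incomparable with some $g'\in G_{j-2}$. But (a) gives $g'<f<g$, a contradiction. Thus $g$ is also incomparable with $f$.
\end{proof}

A \emph{chain} is a tuple $K=(D_K;g_1,\ldots,g_r)$, where $D_K\subseteq A$ and $g_1,\ldots,g_r$ are distinct attributes with $g_1\geq\cdots\geq g_r$ on $D_K$. We call $D_K$ its \emph{domain}. A deterministic tree is \emph{marked on $D$} if each working node is assigned a chain that contains the attribute of the node, and every object of $D$ reaching the node lies in the domain of this chain. When $D=A$ we simply say \emph{marked}. The \emph{width} of a marked tree is the largest number of different chains on a path.

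\begin{lemma}\label{Lscheme}
For each $q\geq0$ there is a number $c(q)$ with the following property. If $\mu(D,G)\leq q$, then there are trees $\Gamma_f$, $f\in G$, marked on $D$ by chains of attributes from $G$, such that $\Gamma_f$ computes $f$ on $D$ and

{\rm(a)} for each $a\in D$, at most $c(q)$ chains occur in total on the paths of $a$ in all the trees $\Gamma_f$;

{\rm(b)} every nonempty $Q\subseteq D$ splits into at most $c(q)$ classes such that objects of one class follow the same path in $\Gamma_f$ for every $f\in G$ that is constant on $Q$.
\end{lemma}

\begin{proof}
If $q=0$, then $G$ is empty and we take $c(0)=1$. Let $q\geq1$ and $c'=c(q-1)$. Attributes that coincide on $D$ can share a tree, so we assume that there are no such pairs.

Order $G$ pointwise on $D$, and take the layers $G_1,\ldots,G_r$ of Lemma \ref{Llayers}. Choose $p_j\in G_j$. Let $p_j$ be the constant $0$ for $j<1$ and the constant $1$ for $j>r$; these constants need no queries. The chosen attributes with even indices form one chain with domain $D$, and those with odd indices form another. Every $f\in G_j$ satisfies $p_{j-2}\leq f\leq p_{j+2}$ on $D$. Put
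\[
D_j=\{a\in D:p_{j-2}(a)=0,\ p_{j+2}(a)=1\}.
\]
For fixed $a$, the values $p_j(a)$ are nondecreasing along each parity class of indices. So $a$ lies in at most four of the sets $D_j$.

A minimal subset of $G_j$ with the same disjunction on $D$ as $G_j$ gives a $1$-diagonal. A minimal subset with the same conjunction gives a $0$-diagonal. Let $E'_j$ consist of $p_j$ and two such subsets. Then $|E'_j|\leq q+1$, and $E'_j$ has the same disjunction and conjunction on $D$ as $G_j$. For each pair of distinct comparable attributes in $E'_j$, add an attribute of $G$ incomparable with both. The resulting set $E_j$ has at most $e=(q+1)^2$ elements. Its values split $D_j$ into at most $2^e$ nonempty \emph{cells}.

Consider a cell $Z$. If all attributes of $E'_j$ have the same value on $Z$, then all attributes of $G_j$ have this value on $Z$. Otherwise two attributes of $E'_j$ differ on $Z$, and hence two incomparable attributes of $E_j$ differ on $Z$. By Lemma \ref{Lsplit}, $G_j$ then splits into two sets $G_{j,Z}^0$ and $G_{j,Z}^1$ with $\mu(Z,G_{j,Z}^\delta)\leq q-1$. Apply the inductive hypothesis to both pairs $(Z,G_{j,Z}^\delta)$.

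For $f\in G_j$, the tree $\Gamma_f$ works as follows. It queries $p_{j-2}$ and $p_{j+2}$, with the nodes marked by the even or the odd chain. If the object is outside $D_j$, this determines $f$. Otherwise the tree queries every $g\in E_j$, with the node marked by the chain $(D;g)$, and so finds the cell $Z$. It then either knows $f$ or continues with the tree for $f$ given by the inductive hypothesis.

For a fixed object, all these trees together use at most $2+4(e+2c')$ chains. This proves (a).

To prove (b), consider the layers containing an attribute equal to $0$ on $Q$. If there are any, let $G_{j_0}$ be the last. For $j\leq j_0-4$, Lemma \ref{Llayers}(a) gives $p_{j-2}=p_{j+2}=0$ on $Q$. Then all of $Q$ follows one path in $\Gamma_f$ for each $f\in G_j$. The same argument applies, in the opposite direction, to attributes equal to $1$ on $Q$. So at most eight layers $G_j$ remain to be considered.

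For each of them, split $Q$ by the values of $p_{j-2}$, $p_{j+2}$ and the attributes of $E_j$. A part lying in $D_j$ has the form $Q\cap Z$. If the inductive hypothesis was used on $Z$, split this part further by applying (b) to $Q\cap Z$ for both pairs $(Z,G_{j,Z}^\delta)$. This suffices, since an attribute constant on $Q$ is constant on $Q\cap Z$. The common refinement over the eight layers has at most $(2^{e+2}(c')^2)^8$ classes.
\end{proof}

\begin{lemma}\label{Lnormal}
There is a constant $c$, depending only on $m$, such that every pruned tree $\Gamma$ with $S$ leaves is refined by a pruned marked tree of width at most $c$ with at most $cS$ leaves. Its chains consist of attributes of $\Gamma$.
\end{lemma}

\begin{proof}
By Lemma \ref{Ldiag}, we can apply Lemma \ref{Lscheme} with $q=2m+2$, with $D=A$, and with $G$ the set of attributes of $\Gamma$. Run $\Gamma$, evaluating each queried attribute $f$ by the tree $\Gamma_f$. This procedure is a marked tree that refines $\Gamma$. By (a), the path of each object carries at most $c=c(q)$ chains. If $v$ is a leaf of $\Gamma$, all attributes on the path to $v$ are constant on $A(v)$. By (b), the objects of $A(v)$ reach at most $c$ leaves of the new tree. It remains to prune, which preserves the marking.
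\end{proof}

A \emph{threshold tree} is a deterministic tree on a set $\Omega=\prod_i\{0,\ldots,r_i\}$ whose tests have the form $x_i\geq j$, $1\leq j\leq r_i$. Its \emph{width} is the largest number of different variables on a path. A threshold tree $\Delta'$ \emph{simulates} $\Delta$ if it refines $\Delta$ and, on each point $x$, tests only variables that $\Delta$ tests on $x$.

Let $\Gamma$ be a pruned marked tree with chains $K_i=(D_{K_i};g_{i,1},\ldots,g_{i,r_i})$. Put $x_i(a)=\sum_jg_{i,j}(a)$. For $a\in D_{K_i}$, we have $g_{i,j}(a)=1$ if and only if $x_i(a)\geq j$. At each node marked by $K_i$, replace the attribute $g_{i,j}$ with the test $x_i\geq j$. We obtain a threshold tree $\Delta(\Gamma)$ of the same width, in which $x(a)$ follows the same path as $a$ does in $\Gamma$.

\begin{lemma}\label{Ltransfer}
Let $\Delta'$ simulate $\Delta(\Gamma)$, and let $\Gamma'$ be obtained from $\Delta'$ by replacing each test $x_i\geq j$ with $g_{i,j}$. Then each object $a$ follows in $\Gamma'$ the path of $x(a)$ in $\Delta'$. In particular, $\Gamma'$ refines $\Gamma$.
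\end{lemma}

\begin{proof}
If $\Delta'$ tests $x_i\geq j$ on $x(a)$, then the path of $a$ in $\Gamma$ has a node marked by $K_i$. Hence $a\in D_{K_i}$, and the outcome of the test is $g_{i,j}(a)$.
\end{proof}

The next construction uses the nested intervals of a segment tree, as in \cite{Prep}.

\begin{lemma}\label{Ldigits}
Let $\Delta$ be a threshold tree of width at most $c$, and let $r_i<B^\ell$ for all $i$, where $B\geq2$ and $\ell\geq1$ are integers. Then $\Delta$ is simulated by a tree $\Delta'$ of depth at most $c\ell(B+1)$ with the following property. For each leaf $v$ of $\Delta$ there are at most $2c\ell$ tests, on variables from the path to $v$, such that points that reach $v$ and agree on these tests reach the same leaf of $\Delta'$.
\end{lemma}

\begin{proof}
A \emph{block of level $q$} is an interval $[uB^q,(u+1)B^q)$ with integer $u$. Replace each test $x_i\geq j$ of $\Delta$ with the following comparison. For $q=\ell-1,\ldots,0$, test $x_i$ against both ends of the level $q$ block containing $j$, and stop as soon as $x_i$ is outside this block. If that never happens, then $x_i=j$. In either case the original test is decided. Let $\Delta'$ be the resulting tree, pruned on $\Omega$. It simulates $\Delta$.

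Fix a point $x$. A threshold tested at level $q$ is a multiple of $B^q$ in the closure of the level $q+1$ block containing $x_i$. There are $B+1$ such thresholds for each level and each of at most $c$ variables. No test is repeated after pruning, which gives the bound on depth.

The course of one comparison is determined by its outcome and by the set of levels at which $x_i$ and $j$ share a block. Fix a leaf $v$ and a variable $x_i$ on its path. Let $\alpha$ be the largest threshold for $x_i$ with outcome $1$ on this path, if there is one. If $x$ reaches $v$ and $j\leq\alpha$, then $j\leq\alpha\leq x_i$. So $j$ and $x_i$ share a level $q$ block if and only if both lie in the level $q$ block of $\alpha$. For $x_i$ this is decided by one test, at the right end of that block. Thus $\ell$ tests determine the course of all comparisons of $x_i$ with outcome $1$. Symmetrically, $\ell$ tests at the left ends of the blocks of the smallest threshold with outcome $0$ determine the others. Tests that are constant on $\Omega$ are omitted.
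\end{proof}

Applied directly, these lemmas would multiply the size by $O(\ell^k)$. To save a factor $\ell$, we first group the nodes of the tree. The grouping is the usual one from parallel tree contraction \cite{GMT}.

\begin{lemma}\label{Lgroup}
Let $\Gamma$ be a pruned tree with at most $s$ nodes, and let $1\leq\ell\leq s$. There is a pruned tree $\Gamma_1$ on the attributes of $\Gamma$, with at most $2(m+1)s/\ell$ leaves, that has the following property. For each leaf $v$ of $\Gamma_1$ there are fewer than $\ell$ attributes of $\Gamma$ whose values determine which leaf of $\Gamma$ an object of $A(v)$ reaches.
\end{lemma}

\begin{proof}
For a node $v$ of $\Gamma$, let $w(v)$ be the number of working nodes in its subtree, and call $\lfloor w(v)/\ell\rfloor$ its \emph{rank}. We define a recursive procedure for objects known to reach $v$, and start it at the top node.

If $v$ has rank $0$, stop. Fewer than $\ell$ working nodes remain in this case. Otherwise choose a node $u$ in the subtree of $v$ that has the same rank as $v$ and whose children have smaller ranks. By the condition of reduction, $A(u)$ is defined by at most $m$ equations from the path to $u$. Check them in turn, and stop at the first violation. An object stopped in this way continues from $v$ in $\Gamma$ only through the $w(v)-w(u)<\ell$ working nodes outside the subtree of $u$. If all equations hold, query the attribute of $u$ and call the procedure for the appropriate child.

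The ranks of the children of $u$ have sum at most the rank $r$ of $u$, and each is less than $r$. By induction, a call of rank $r\geq1$ generates $R\leq2r-1$ calls of positive rank, itself included. It therefore produces at most $mR+R+1\leq2(m+1)r$ leaves. A call of rank $0$ produces one leaf. The rank of the top node is at most $s/\ell$, so pruning gives the required tree.
\end{proof}

\begin{lemma}\label{Lupper}
Let $\Gamma$ be a pruned tree with at most $s$ nodes, and let $\ell$ be an integer with $1\leq\ell\leq s$. Then $\Gamma$ is refined by a tree on its attributes with depth $O(\ell s^{1/\ell})$ and $O(s\ell^{k(U)-1})$ nodes.
\end{lemma}

\begin{proof}
Take $\Gamma_1$ from Lemma \ref{Lgroup} and refine it by Lemma \ref{Lnormal}. We get a marked tree $\Gamma_2$ of width at most $c$ with $O(s/\ell)$ leaves. Each of its chains has fewer than $s$ attributes. Apply Lemma \ref{Ldigits} to $\Delta(\Gamma_2)$ with $B=\lceil s^{1/\ell}\rceil$, and then Lemma \ref{Ltransfer}. This gives a tree $\Gamma_3$ that refines $\Gamma_2$, and hence $\Gamma_1$. At each reachable leaf of $\Gamma_3$, query the fewer than $\ell$ attributes supplied by Lemma \ref{Lgroup}, and then prune. The final tree refines $\Gamma$ and has depth at most $c\ell(B+1)+\ell$.

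Let $v$ be a leaf of $\Gamma_2$. The tests supplied for $v$ by Lemma \ref{Ldigits} belong to chains on the path to $v$, so on $A(v)$ they coincide with attributes. Thus the final leaf of an object of $A(v)$ is determined by a fixed set of at most $(2c+1)\ell$ attributes. By Proposition \ref{P1}, the number of final leaves is at most
\[
O(s/\ell)\cdot N_U((2c+1)\ell)=O(s\ell^{k(U)-1}).\qedhere
\]
\end{proof}

We turn to the lower bound. A \emph{lexicographic order} on a product of finite sets of integers is the usual one after the coordinates have been permuted and some of them reversed. A \emph{lexicographic test} is the indicator of a final segment, possibly empty, of such an order. These tests remain lexicographic when we restrict to a subproduct or fix a variable. A nonconstant lexicographic test has a \emph{leading variable} $x_i$ and a \emph{pivot} $p$, the $i$th coordinate of the first point of the segment. The test takes one value whenever $x_i<p$ and the other value whenever $x_i>p$.

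We use two Ramsey theorems. Given $k$, $n$ and $u$, the following hold for a product of $k$ sufficiently large finite sets of integers. Every coloring with $u$ colors is constant on some subproduct with factors of size $n$ \cite{GRS}. Every linear order is lexicographic on some subproduct with factors of size $n$ \cite{FG}.

\begin{lemma}\label{Llex}
For each $n$, the system $U$ has a $k(U)$-grid of side $n$ such that $x\mapsto f(a_x)$ is a lexicographic test for every $f\in F$.
\end{lemma}

\begin{proof}
Take a grid of very large side. Its objects form a finite set $D$, and the attributes have finitely many restrictions to $D$. Apply Lemma \ref{LAt} to $D$ and a set $G$ representing all these restrictions. The number $u$ does not depend on the side. Pass to a large subproduct whose objects lie in one part of $D$.

On this subproduct, the attributes of each part of $G$ are pairwise comparable. So they are indicators of final segments of one linear order. Apply the second Ramsey theorem to these at most $u$ orders in turn. Finally, a subproduct of a grid with factors of size $n$ becomes a grid of side $n$ after renumbering.
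\end{proof}

\begin{lemma}\label{Lmax}
Let $k,t,\rho$ be positive integers and $b=\sum_{j=0}^{\rho}\binom tj$. Let $I$ be an interval of $n\geq(4b)^k$ integers. Suppose that a deterministic tree with lexicographic tests and depth at most $t$ computes $\max(x_1,\ldots,x_k)$ on $I^k$. Then the points of $I^k$ reach at least $n(\rho/2)^{k-1}$ leaves.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=1$ the function has $n$ values. Let $k\geq2$ and $\theta=(4b)^{k-1}$. Since $b\geq t+1$, we have $\theta>t$ and $\theta\geq8$.

We assign intervals $I_v$ to some nodes $v$ so that all points of $I_v^k$ reach $v$. The top node gets $I$. If $|I_v|<\theta$, call $v$ \emph{final} and stop. Otherwise the maximum is not constant on $I_v^k$, so $v$ is a working node. If its test is constant on $I_v^k$, pass $I_v$ to the corresponding child. If not, let $p\in I_v$ be the pivot of the restricted test, and put
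\[
I_v^-=\{y\in I_v:y<p\},\qquad I_v^+=\{y\in I_v:y>p\}.
\]
Pass each of these intervals that is nonempty to the corresponding child, and \emph{discard} the value $p$. Call $v$ a \emph{fork} if both intervals are nonempty.

Each $y\in I$ travels down until it is discarded or arrives at a final node. Record its signs at the forks it passes, and pad this word with minus signs to length $t$. A padded word determines a path to a final node. The values with that word are discarded on this path or arrive at its end, so there are at most $t+\theta\leq2\theta$ of them. Exactly $b$ words have at most $\rho$ plus signs. They account for at most $2b\theta\leq n/2$ values. Each other value makes at least $\rho+1$ plus moves, and at least $\rho$ of these lead to nodes that are not final. Therefore
\begin{equation}\label{Eforks}
\sum_{v\in W}|I_v^+|\geq\rho n/2,
\end{equation}
where $W$ is the set of forks with $|I_v^+|\geq\theta$.

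Let $v\in W$ have leading variable $x_i$ and pivot $p$. Then $p-1\in I_v$, so the set
\[
R_v=\{x:x_i=p-1,\ x_j\in I_v^+\text{ for all }j\neq i\}
\]
lies in $I_v^k$. All its points go to the minus child of $v$. On $R_v$ the tree computes the maximum of $k-1$ variables ranging over $I_v^+$. By induction, $R_v$ reaches at least $|I_v^+|(\rho/2)^{k-2}$ leaves, and their labels lie in $I_v^+$.

Suppose that $R_v$ and $R_{v'}$ reach a common leaf, where $v\neq v'$. Its label lies in $I_v^+\cap I_{v'}^+$, so this value makes a plus move at both forks. Hence one fork, say $v'$, lies in the plus subtree of the other. But $R_{v'}$ passes through $v'$, while $R_v$ enters the minus subtree of $v$. This is a contradiction. So the sets of leaves are disjoint, and (\ref{Eforks}) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Put $w=\log(2t/\log s)$. Then $t=2^{w-1}\log s$ and $\lambda=\lambda(s,t)=1+(\log s)/w$.

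(a) By the choice of $c_1$, we may assume that $w$ exceeds any given constant, and in particular that $w\geq2$. Let $\ell=\lceil2(\log s)/w\rceil$. Then $\ell\leq\min\{s,\,2\log s,\,2\lambda\}$ and $s^{1/\ell}\leq2^{w/2}$. Apply Lemma \ref{Lupper} to a smallest tree over $z$ solving $z$. The new tree has $O(s\lambda^{k-1})$ nodes. Its depth is $O(2^{w/2}\log s)$, which is at most $t$ when $w$ is large enough.

(b) Since $\lambda\leq1+\log s$, boundedly many values of $s$ can be handled by decreasing $c_3$. So assume that $s$ is large. Put $n=\lfloor s/(2k)\rfloor$ and take the grid of Lemma \ref{Llex}. Let $z_s$ be the problem on the attributes $f_{i,j}$ whose value is $1+j$ for the largest $j$ such that some $f_{i,j}$ equals $1$, and is $1$ if there is no such $j$. Querying the attributes in order of decreasing $j$, until one equals $1$, shows that $L_U^{ld}(z_s)\leq2(k(n-1)+1)\leq s$.

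We have $z_s(a_x)=1+\max_ix_i$. So any tree over $U$ solving $z_s$ gives a tree with lexicographic tests that computes the maximum on $\{0,\ldots,n-1\}^k$. In particular, it has at least $n$ leaves.

Fix $\varepsilon\in(0,1)$ with $\varepsilon(3+\log(1/\varepsilon))\leq1/(k+1)$, and put $\rho=\lfloor\varepsilon(\log s)/w\rfloor$. If $\rho=0$, then $\lambda\leq1+1/\varepsilon$ and the bound of $n$ leaves suffices. Otherwise $\varepsilon(\log s)/(2w)\leq\rho\leq t$ and $\lambda\leq3\rho/\varepsilon$. As $w\geq1$, the number $b$ of Lemma \ref{Lmax} satisfies
\[
\log b\leq\rho\log\frac{\mathrm{e}t}{\rho}\leq\rho\log\frac{\mathrm{e}w2^w}{\varepsilon}\leq\rho w\left(3+\log\frac1\varepsilon\right)\leq\frac{\log s}{k+1}.
\]
Hence $(4b)^k\leq4^ks^{k/(k+1)}\leq n$ for large $s$. By Lemma \ref{Lmax}, a tree of depth at most $t$ has at least $n(\rho/2)^{k-1}=\Omega(s\lambda^{k-1})$ leaves.
\end{proof}

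\section{Proofs of Theorems \ref{T2} and \ref{T3}}\label{S5}

We need one more auxiliary statement. Its proof cuts at weighted medians of faces of boxes, a device used by Chan \cite{Chan} for Klee's measure problem.

\begin{lemma}\label{Lmedian}
Let $c\geq1$ and $S\geq4$. Every threshold tree $\Delta$ of width at most $c$ with at most $S$ leaves is simulated by a tree of depth at most $\log S+(c-1)\log\log S+O(c)$, where the hidden constant is absolute.
\end{lemma}

\begin{proof}
The points reaching a leaf of $\Delta$ form a box $Q=\prod_i[\alpha_i,\beta_i]$. Its \emph{bounds} are the tests $x_i\geq\alpha_i$ and $x_i\geq\beta_i+1$. We build the new tree from the top. Let $Z$ be the box of points reaching the current node.

For a leaf box $Q$ meeting $Z$, call a bound \emph{active} if it is not constant on $Z$. Call a variable active if it has an active bound. The number $a$ of active variables of $Q$ is at most $c$. A \emph{corner} of $Q$ is a choice of one active bound for each active variable. Give it the weight $\gamma^a$, where $\gamma=6+\log S$. Let $\Phi(Z)$ be the total weight of the corners of all leaf boxes meeting $Z$. Initially $\Phi\leq S(2\gamma)^c$.

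If $Z$ meets only one leaf box, stop. Otherwise consider the last node of $\Delta$ reached by all points of $Z$. Its test, on a variable $x_i$, is not constant on $Z$. Every leaf box meeting $Z$ lies on one side of this test, so $x_i$ is active for each of them. In particular, $\Phi(Z)\geq\gamma$. Query $x_i\geq j$, where $j$ is a weighted median of the $x_i$-thresholds of all corners. Since $\Delta$ tests $x_i$ on every point of $Z$, this query is allowed in a simulation.

Let $Z'$ be either part of $Z$. Consider a box that meets $Z'$ and keeps $x_i$ active. Its corners in $Z'$ are old corners, with unchanged weights, whose thresholds lie strictly on the corresponding side of $j$. All such corners weigh at most $\Phi(Z)/2$. Any other box meeting $Z'$ has no more corners than before, and their weight is divided by $\gamma$. Hence
\[
\Phi(Z')\leq\left(\frac12+\frac1\gamma\right)\Phi(Z).
\]
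If the construction continues after $q$ queries, then $\gamma\leq S(2\gamma)^c(1/2+1/\gamma)^q$. Since $\log(1+2/\gamma)\leq3/\gamma\leq1/2$, this gives
\[
q\leq\left(1+\frac6\gamma\right)\bigl(\log S+c+(c-1)\log\gamma\bigr)=\log S+(c-1)\log\log S+O(c).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
A pruned tree of depth $h$ has at most $2^{h+1}$ nodes. Therefore
\begin{equation}\label{EH}
T_U(s,t)\leq2^{H_U(s)+1}\quad\text{for }t\geq H_U(s).
\end{equation}

(a) For the upper bound, apply Lemmas \ref{Lnormal}, \ref{Lmedian} and \ref{Ltransfer} to a smallest tree for the problem. For the lower bound, take $t=\max\{H_U(s),\lceil\log s\rceil\}$. Then $t=O(\log s)$, so $\lambda(s,t)=\Omega(\log s)$. Theorem \ref{T1}(b) and (\ref{EH}) give $2^{H_U(s)+1}=\Omega(s\log^{k-1}s)$.

(b) In a tree over $V_d$, the attributes of each coordinate form a chain with domain $\mathbb{R}^d$. So the tree already has a marking of width at most $d$. Lemmas \ref{Lmedian} and \ref{Ltransfer}, together with (a), give the formula for $H_{V_d}(s)$. Theorem \ref{T1} gives the lower bound on $T_{V_d}(s,t)$ for all $t\geq\log s$, and the upper bound for $t\geq c_1\log s$. For the remaining values of $t$ we have $\lambda(s,t)=\Theta(\log s)$, and the upper bound follows from (\ref{EH}).

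(c) Put $n=\lfloor s/2\rfloor-1$. A pruned tree with at most $s$ nodes has at most $n$ working nodes, so $H_U(s)\leq n$.

Since the condition of reduction fails, there is a solvable system of more than $n$ equations none of which follows from the others. Keep $n$ of them, and let $z$ ask whether all $n$ hold. Then $L_U^{ld}(z)\leq2n+2\leq s$. For each of these equations, some object violates it and satisfies the rest. Hence every tree over $z$ solving $z$ queries all $n$ attributes on a solution of the system.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(a) Let $k(U)=1$. Constant problems need no queries. For any other problem $z$, put $s=L_U^{ld}(z)\geq4$. Then $\log s\leq h_U^{ld}(z)+1\leq2h_U^{ld}(z)$. Theorem \ref{T1}(a) with $t=\lceil c_1\log s\rceil$ gives the required tree.

Let $k(U)\geq2$. The problems $z_s$ have minimum depth $O(\log s)$ by Theorem \ref{T1}(a). If the constant $C$ existed, they would have trees of depth $O(\log s)$ with $O(s)$ nodes. This contradicts Theorem \ref{T1}(b).

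(b) Take a smallest nondeterministic tree over $z$ solving $z$. For each root-to-leaf path whose equations are solvable, keep at most $m$ of them with the same solutions. Attach the shortened paths to a common root. The new tree solves $z$ and has depth at most $m$. It has at most $1+(m+1)(L_U^{la}(z)-1)$ nodes.
\end{proof}

\section{Conclusions}\label{S6}

For every infinite binary information system satisfying the condition of reduction, we found the worst case cost in nodes, up to constant factors, of reducing the depth of a deterministic tree with $s$ nodes to any $t\geq c_1\log s$. The cost is governed by the grid dimension, which is also the degree of growth of $L_U^{ld}(n)$. Access to attributes outside the problem description does not change its order. For threshold tests on $\mathbb{R}^d$, the result extends down to the smallest feasible depth.

Two questions remain open. We do not know whether $H_U(s)=\log s+(k(U)-1)\log\log s+O(1)$ for every system in $W_1^l$. Also, our constants grow rapidly with the parameter of the condition of reduction, and their true dependence on it is unknown.

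\end{document}
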